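# Minimax Regret for Finite-State Recall Policies with an Integrated Reward Measured Only at Irregular Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A treatment and recall policy is naturally judged by the integral of the outcome over time, yet the outcome is measured only when the patient is seen. We study the regret of learning an optimal policy from $N$ successive patients when extra check-ups can be bought for a fee. States and actions are finite, every state has positive probability at entry, and the mean outcome curves lie in a known convex class of uniformly bounded variation. For every such class and every law of the visit process, the minimax regret over curves and treatment costs is given by an explicit two-point quantity, up to an additive $\sqrt N$ and a factor of order $(\log N)^{3/2}$. One learner attains this bound for all visit laws, with no intensity model and no positivity condition on visit times. In the choice between two recall intervals under visiting at random, every exponent from $1/2$ to $2/3$ occurs. For example, monotone curves and a visit intensity of order $x^\kappa$, $\kappa>1$, give the exponent $2\kappa/(3\kappa+1)$. We also determine, up to logarithms, how much regret under visiting at random must be given up for protection against its failure.

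*Key words and phrases:* Informative observation times, Minimax regret, Modulus of continuity, Partial monitoring, Reinforcement learning.

## 1. Introduction

In the management of a chronic disease, a dynamic policy prescribes a treatment and a time for the next visit. Periodontal care is a standard example, and its recall interval has been studied both by randomized trials (Clarkson et al., 2020) and by policy search in health records (Guan et al., 2020). A sum of rewards over visits is a poor criterion for such policies, since it changes with the number of visits. Chen et al. (2026) therefore use the discounted integral of a continuous reward process. They estimate it from existing records by inverse-intensity weighting (Lin et al., 2004) under a Cox-type renewal model, and they point to policy optimization as a further use of the method.

The purpose of evaluating recall policies is to choose one, and here the integrated criterion creates a difficulty. A policy determines both the reward and the times at which the reward is seen. A clinic that compares six-month and twelve-month recall, and whose patients keep their appointments exactly, never measures the first six months of a gap. It can pay for additional examinations, or it can rely on patients who return early of their own accord. Such patients may be rare, and they may be unrepresentative.

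This paper determines the cost of learning an optimal policy in these circumstances. We take finite state and action spaces, with every state represented at entry. The mean reward curves belong to a known convex class of uniformly bounded variation.

First, we characterize the minimax regret separately for each law of the visits and transitions (Theorem 1). Apart from logarithms and an additive $\sqrt N$, it is determined by a single pair of reward curves and two policies that differ in one state. The lower bound applies to learners that know the visit law, and the upper bound is attained by a learner that does not. Gap distributions may have atoms, holes or vanishing densities.

Second, we allow the outcomes of returning patients to differ systematically from those of patients who stay away. In any nondegenerate problem, a learner that guarantees regret $B$ under visiting at random has worst-case regret of order at least $N/\sqrt B$ without that assumption. When check-ups are available at all times, this trade-off is attained up to logarithms (Theorem 2). In particular, a $\sqrt N$ guarantee under visiting at random forces $N^{3/4}$ without it.

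Finally, we evaluate the characterization for the choice between two recall intervals (Theorem 3). The exponent varies continuously with the rate at which the visit intensity vanishes after a visit, and there is an exact threshold beyond which check-ups improve it. Under visiting at random, an outcome driven by a hidden Markov process with bounded jump rates gives exponent $2/3$ if appointments are kept exactly. The exponent falls to $1/2$ if visit times are spread over a window, however short.

## 2. Framework

### 2.1 Value function and regret

Patients $1,\dots,N$ are treated in succession, where $N\ge3$. Each enters at $T_0=0$ in a state $S_0\sim\mathcal G$, independently of earlier patients. The state space $\mathbb S$ and the action space $\mathbb A$ are finite, with $|\mathbb A|\ge2$. An action may combine a treatment with a recommended recall interval.

At visit $T_k$ the learner sees $S_k$, chooses $A_k$, and pays a known cost $c(S_k,A_k)\in[-2,2]$. It may also book one *check-up* at $T_k+u$ for a fee $c_0>0$, where $u$ belongs to a given Borel set $\mathcal U\subset[0,\infty)$. Let $I_k$ indicate a booking. The check-up is held if the next visit has not yet occurred. It yields a noisy reading of the reward and has no other effect. A reading is also taken at every return visit. The case $\mathcal U=\emptyset$ means that check-ups are unavailable.

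Choose the unit of time so that the discount is $e^{-t}$. We represent discounting by an independent standard exponential exit time $\zeta$. Decisions are made at visits before $\zeta$, and the gap following each decision is recorded in full. A patient's payoff has mean

$$
E\Big[\int_0^\zeta R(t)\,dt-\sum_{k:T_k<\zeta}\{c(S_k,A_k)+c_0I_k\}\Big].
$$

The first term equals $E\int_0^\infty e^{-t}R(t)\,dt$, the integrated value of Chen et al. (2026). Let $V^*(s)$ be the largest mean payoff from state $s$ when the model is known. The regret $\mathrm{Reg}_N$ is $N\sum_s\mathcal G(s)V^*(s)$ minus the expected total payoff of the learner.

### 2.2 Assumptions

The record of a gap consists of its length $X>0$, the next state $S'$, a label $Z$ in a finite set $\mathcal Z$, a bounded measurable reward path, and the potential readings. The triple $(Z,X,S')$ is observed when the gap ends.

**(A1)** Given $(S_k,A_k)=(s,a)$, the record of the next gap is independent of the past and of the booking, and its law depends only on $(s,a)$. The law $P_{s,a}$ of $(Z,X,S')$ satisfies $E_{s,a}e^{-X}\le1-1/H$. Moreover, $\mathcal G(s)\ge p_0>0$ for all $s$.

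**(A2)** Readings lie in $[-1,1]$. Given $Z=z$ and $X>u$, both $R(T_k+u)$ and a check-up reading at that time have mean $r^{\rm b}(z,u)$. Given $Z=z$ and $X=x$, the visit reading has mean $r^{\rm v}(z,x)$.

**(A3)** The pair $r=(r^{\rm b},r^{\rm v})$ belongs to a known convex set $\mathcal R$, which is closed and separable in the topology of pointwise convergence. For every member of $\mathcal R$, each curve $r^{\rm b}(z,\cdot)$ and $r^{\rm v}(z,\cdot)$ takes values in $[-1/2,1/2]$ and has total variation at most $v$.

Since $X>0$, some finite $H$ always satisfies (A1). Thus $P=(P_{s,a})$ is arbitrary. The superscripts in (A2) stand for "between visits" and "at a visit". We call the restriction $r^{\rm b}=r^{\rm v}$ *visiting at random*. Assumption (A3) permits this restriction, a sensitivity bound $\|r^{\rm b}-r^{\rm v}\|_\infty\le\epsilon$, or no relation between the two curves. Actions that differ only in the recall recommendation can share a curve by sharing a label.

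The minimax regret is

$$
\mathfrak M_N(P,\mathcal R)=\inf_{\text{learners}}\ \sup\ \mathrm{Reg}_N .
$$

The supremum is over the costs $c$, the curves $r\in\mathcal R$, and the reward and reading laws satisfying (A1)–(A2). Learners in the infimum are told $P$, $\mathcal G$, $\mathcal R$ and $c$.

### 2.3 Comparisons with existing frameworks

Taking $Z=(S_k,A_k,S_{k+1})$ and $r^{\rm b}=r^{\rm v}$ gives a finite-state version of the outcome-dependent model of Chen et al. (2026), without dependence on the preceding gap. Their analysis, like recent work on nonignorable missingness (Díaz, 2026; Wei et al., 2026), concerns evaluation from a fixed data set.

Square-root regret is known for semi-Markov and continuous-time decision processes with richer feedback, in which the reward accumulated between decisions is available (Fruit and Lazaric, 2017; Gao and Zhou, 2022). Zhao et al. (2025) use additional, randomly timed measurements in continuous-time learning. The rate $N^{2/3}$ is familiar when all observations must be purchased (Seldin et al., 2014). In our problem free and purchased readings coexist, and they cover different parts of the reward curve.

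The closest theory is that of partial monitoring. For finite games (Bartók et al., 2014), and for linear games with finitely many actions and parameters (Kirschner et al., 2020), the nontrivial sublinear exponents are $1/2$ and $2/3$. For adversarial games with infinitely many outcomes, Lattimore (2022) characterizes the exponent through an information ratio and constructs games with every exponent in $[1/2,1]$. Intermediate exponents are therefore not new in themselves. Foster et al. (2021) give a general complexity measure for interactive learning. Our contribution is an explicit two-point formula for infinite-dimensional reward models with state dynamics. It is attained even though the feedback structure, which is the visit law, is unknown.

The learner uses four established ideas:

- optimal linear estimation of a functional (Donoho, 1994), applied conditionally on the design as in Armstrong and Kolesár (2021);
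- the design duality of Elfving (1952);
- reward shaping (Ng et al., 1999);
- action elimination (Even-Dar et al., 2006).

## 3. Policy learning

### 3.1 Reformulation

For a pair of curves $f=(f^{\rm b},f^{\rm v})$, define

$$
\nu_{s,a}(f)=E_{s,a}\int_0^Xe^{-u}f^{\rm b}(Z,u)\,du,\qquad K(s'|s,a)=E_{s,a}\{e^{-X}I(S'=s')\}.
$$

Given an array $x(s,a)$, let $V$ be the unique solution of $V(s)=\max_a\{x(s,a)+KV(s,a)\}$. We call $\Delta(s,a)=V(s)-x(s,a)-KV(s,a)\ge0$ the *deficits* of $x$. For a policy $\pi:\mathbb S\to\mathbb A$, put

$$
\mathsf A^\pi x(s,a)=x(s,a)+Kh(s,a)-h(s),\qquad h=(I-K_\pi)^{-1}x_\pi ,
$$

where the subscript $\pi$ selects action $\pi(s)$ in state $s$.

**Lemma 1.** *Under (A1)–(A2), let $\Delta$ be the deficits of $x=\nu(r)-c$. Then $V=V^*$, and*

$$
\mathrm{Reg}_N=E\sum_{\rm patients}\ \sum_{k:T_k<\zeta}\{\Delta(S_k,A_k)+c_0I_k\}.\tag{3.1}
$$

*For any array $x$ and any $\pi$, the arrays $x$ and $\mathsf A^\pi x$ have the same deficits.*

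The second statement lets us optimize over all policies while estimating advantages relative to only one. This matters because advantages can be much easier to estimate than the integrals $\nu_{s,a}(r)$ themselves.

A *comparison* is a triple $e=(\pi,s,a)$ with $a\ne\pi(s)$. Its set of pairs is $\mathcal E=\{(s',\pi(s')):s'\in\mathbb S\}\cup\{(s,a)\}$, and its linear functional is $D_e(f)=\{\mathsf A^\pi\nu(f)\}(s,a)$. The rows of $K$ sum to at most $1-1/H$, so

$$
|D_e(f)|\le2H\max_{(s',a')\in\mathcal E}|\nu_{s',a'}(f)|\le2H\|f\|_\infty .\tag{3.2}
$$

The information about $f$ in a visit and in a booking is measured by

$$
\|f\|_{s,a}^2=E_{s,a}f^{\rm v}(Z,X)^2,\qquad \|f\|_{s,a,u}^2=E_{s,a}\{f^{\rm b}(Z,u)^2I(X>u)\}.
$$

Let $\|f\|_e$ be the maximum of $\|f\|_{s',a'}$ over $\mathcal E$. Let $\|f\|_*$ be the supremum of $\|f\|_{s',a'}$ and $\|f\|_{s',a',u}$ over all pairs and all $u\in\mathcal U$. With $\mathcal F=(\mathcal R-\mathcal R)/2$, define

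$$
\Psi(N)=\max_e\ \sup\Big\{\min\big(N|D_e(f)|,\ \|f\|_*^{-2}\big):\ f\in\mathcal F,\ N\|f\|_e^2\le1\Big\}.\tag{3.3}
$$

The constraint says that the readings produced by two competing policies cannot reliably detect the perturbation $f$. The learner must then either risk a wrong choice, at a cost of order $N|D_e(f)|$, or obtain about $\|f\|_*^{-2}$ costly readings. We will show that this is essentially the only obstacle to learning.

**Proposition 1.** *Suppose (A1)–(A3) hold.*

*(a) The ratio $\Psi(N)/\sqrt N$ is nondecreasing. Its limit is $\max_e\sup_{f\in\mathcal F}|D_e(f)|/\|f\|_e$, where $0/0=0$.*

*(b) If $\mathcal U=[0,\infty)$, then $\Psi(N)\le(2HN)^{2/3}$.*

*(c) If $\|f\|_e=0\ne D_e(f)$ for some $e$ and $f\in\mathcal F$, then $\inf_N N^{-2/3}\Psi(N)>0$.*

### 3.2 Estimation and design

The set $\mathcal F$ is convex and symmetric, and it is compact for pointwise convergence. For a linear functional $D$ and a nonnegative function $q$ that is homogeneous of degree two, write

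$$
\omega(D;q)=\sup\{D(f):f\in\mathcal F,\ q(f)\le1\}.
$$

A *reading point* $t$ specifies a label, an elapsed time, and which of the two curves is evaluated.

**Lemma 2.** *Let $t_1,\dots,t_k$ be reading points, let $q(f)=\sum_if(t_i)^2$, and suppose $\omega=\omega(D;q)<\infty$. There is $w\in\mathbb R^k$ such that $\|w\|_2\le\omega$ and $|D(f)-\sum_iw_if(t_i)|\le\omega$ for every $f\in\mathcal F$.*

Given readings $Y_i$ at these points and a fixed $r_\circ\in\mathcal R$, we estimate $D(r)$ by

$$
D(r_\circ)+\sum_iw_i\{Y_i-r_\circ(t_i)\}.\tag{3.4}
$$

These weights take the place of inverse intensities. The next lemma shows that one distribution of check-up times constrains a given functional as well as all check-up times together.

**Lemma 3.** *Let $D$ be linear and continuous on $\mathcal F$. Let $q_0$ and $q_j$, $j\in\mathcal J\ne\emptyset$, be nonnegative quadratic forms that are continuous on $\mathcal F$. For a finitely supported probability $\xi$ on $\mathcal J$, put $q_\xi=\sum_j\xi_jq_j$. Then*

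$$
\inf_\xi\omega(D;q_0\vee q_\xi)=\omega\Big(D;q_0\vee\sup_{j\in\mathcal J}q_j\Big).
$$

### 3.3 The learner

Put $L=\log N$. The learner keeps a set of active actions in each state, initially all of $\mathbb A$.

A *batch of size $k$* on a list of pairs is collected as follows. For each listed $(s,a)$, a group of $k$ new patients who enter in state $s$ receive $a$ at entry, and their first gaps are recorded. All other decisions use any active action and make no booking. These include later visits and patients who arrive when their state's quota is full.

For $n=1,2,4,\dots$, phase $n$ has four steps.

**Step 1.** Fix a policy $\pi$ that uses active actions. From a batch of size $n$ on the active pairs, form the sample versions $\widehat K$ and $\widehat\nu$. Scale down any row of $\widehat K$ whose sum exceeds $1-1/H$ to that sum. This defines $\widehat{\mathsf A}^\pi$ and $\widehat D_e$.

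**Step 2.** Collect a second batch of size $n$ on the active pairs.

**Step 3.** For each $e=(\pi,s,a)$ with $a\neq\pi(s)$ active, perform the following round for $m=1,2,4,\dots,n$ in turn.

- (a) Collect a batch of size $m$ on all pairs. Let $q_0(f)$ be the sum of $f^{\rm v}(Z,X)^2$ over this batch and the batch of Step 2. Let $q_{s',a',u}(f)$ be the sum of $f^{\rm b}(Z,u)^2I(X>u)$ over this batch's $m$ records at $(s',a')$.
- (b) Choose a finitely supported probability $\xi$ on $\mathbb S\times\mathbb A\times\mathcal U$ that minimizes $\omega(\widehat D_e;q_0\vee q_\xi)$ to within $n^{-1/2}$.
- (c) Collect another batch of size $m$ on all pairs. Book a patient at $(s',a')$ for time $u$ with probability $\xi(s',a',u)$, and make no booking with the remaining probability. Let $q_1(f)$ be the sum of $f^{\rm b}(Z,u)^2$ over the check-ups held.
- (d) Put $\widehat\omega_e=\omega(\widehat D_e;q_0+q_1)$. Stop if $n\widehat\omega_e\le m$ or $m=n$.

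If $\mathcal U=\emptyset$, omit (b) and (c) and put $q_1=0$.

**Step 4.** For each $e$, apply (3.4) to $\widehat D_e$, using the readings that enter $q_0+q_1$ in its last round. Subtract $\widehat{\mathsf A}^\pi c(s,a)$ and call the result $\widehat x(s,a)$. Put $\widehat x(s,\pi(s))=0$. Compute the deficits $\widehat\Delta$ of $\widehat x$, using $\widehat K$ and the active actions only. Deactivate every pair with

$$
\widehat\Delta(s,a)>\varepsilon_n:=C_1\sqrt L\,\big(\max_e\widehat\omega_e+n^{-1/2}\big).
$$

Here an empty maximum is zero, and $C_1$ is a sufficiently large constant determined by $|\mathbb S|$, $|\mathcal Z|$ and $H$. Every state retains an action, because some action has $\widehat\Delta=0$.

By separability, the moduli computed by the learner are suprema over countable sets. The choices of $\xi$ and $w$ can therefore be made universally measurable, by the Jankov–von Neumann selection theorem.

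### 3.4 Regret bounds

**Theorem 1.** *Suppose (A1)–(A3) hold. There is a constant $C$, depending only on $|\mathbb S|,|\mathbb A|,|\mathcal Z|,H,p_0,c_0$ and $v$, such that for every $P$, $\mathcal R$, $\mathcal U$ and $N\ge3$,*

$$
C^{-1}\Psi(N)\ \le\ \mathfrak M_N(P,\mathcal R)\ \le\ C(\log N)^{3/2}\{\Psi(N)+\sqrt N\}.
$$

*The upper bound holds for the learner of Section 3.3, which knows $H$ but neither $P$ nor $\mathcal G$.*

Call the problem *nondegenerate* if some $D_e$ is not constant on $\mathcal R$. In that case $\Psi(N)\ge\Psi(1)\sqrt N$ with $\Psi(1)>0$, so $\Psi(N)$ is the order of the minimax regret up to logarithms. Knowledge of the visit law, and hence any correct model for the visit intensity, cannot then improve the exponent.

Knowledge of $\mathcal R$ does matter. Let $\mathcal C$ be a class of functions on $\mathcal Z\times[0,\infty)$ such that

$$
\mathcal R_0=\{(g,g):g\in\mathcal C\}\quad\text{and}\quad\mathcal R_1=\mathcal C\times\mathcal C
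$$

satisfy (A3). The first class imposes visiting at random and the second does not. Let $\Psi_0$ be (3.3) for $\mathcal R_0$.

**Theorem 2.** *Suppose (A1)–(A2) hold, $\mathcal U=[0,\infty)$, and the problem with $\mathcal R_0$ is nondegenerate.*

*(a) There is $C'$, independent of $N$ and $B\ge1$, such that every learner with worst-case regret at most $B$ on $\mathcal R_0$ has worst-case regret at least $N/(C'\sqrt B)$ on $\mathcal R_1$.*

*(b) If $\Psi_0(N)+\sqrt N\le B\le N^{2/3}$, there is a learner, not using $P$, whose regret is at most $C(\log N)^{3/2}B$ on $\mathcal R_0$ and at most $C(\log N)^{3/2}N/\sqrt B$ on $\mathcal R_1$. The constant $C$ has the same dependence as in Theorem 1.*

Trade-offs of this form are known for adaptation to smoothness in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019). Here the unknown feature is whether visits are informative.

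## 4. Application: two recall intervals

Consider one state, one label, and two recall recommendations. Treatment restores the patient at each visit, and the outcome then follows a common unknown curve. The gap laws $G_1$ and $G_2$ are concentrated on $(0,1]$. Put $G=G_1+G_2$ and $\ell_a=E_a(1-e^{-X})$, and assume $\ell_1\ne\ell_2$.

We use three types of classes on $[0,1]$. All curves are bounded by $1/2$ and are extended as constants beyond $1$.

- $\mathcal C_0$ consists of the nonincreasing curves.
- For $p\ge1$, $\mathcal C_p$ consists of the curves in the unit Hölder ball of order $p$. Thus $\mathcal C_1$ is a Lipschitz class.
- For $\rho>0$, $\mathcal M_\rho$ consists of the curves $e^{-\rho u}\sum_{k\ge0}b_k(\rho u)^k/k!$ with $|b_k|\le1/2$. By uniformization, it contains the mean of any function bounded by $1/2$ of a hidden Markov jump process with rates at most $\rho$.

These classes are convex, pointwise closed and separable, and each has uniformly bounded variation. The constants below may depend on $G_1$, $G_2$, $p$, $\kappa$ and $\rho$.

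**Theorem 3.** *In this model, the following hold as $N\to\infty$.*

*(a) Assume visiting at random, with curves in $\mathcal C_p$, where $p=0$ or $p\ge1$. Suppose that $G(du)\gtrsim u^\kappa du$ on $(0,1)$ and $G(0,\delta]\lesssim\delta^{\kappa+1}$, where $\kappa\ge0$. If $\kappa\le1$, then $\sqrt N\lesssim\Psi(N)\lesssim\sqrt{N\log N}$ for every $\mathcal U$. If $\kappa>1$, then*

$$
\Psi(N)\asymp N^{\frac{t+\kappa}{2t+\kappa+1}},\qquad t=\begin{cases}p,&\mathcal U=\emptyset,\\ \max(p,\kappa),&\mathcal U=[0,\infty).\end{cases}
$$

*(b) Assume visiting at random, with curves in $\mathcal M_\rho$, and let $\mathcal U=[0,\infty)$. If $G$ has finite support, then $\Psi(N)\asymp N^{2/3}$. If $G(du)\gtrsim du$ on some interval of positive length, then*

$$
\sqrt N\lesssim\Psi(N)\le\sqrt N\exp\{O(\log N/\log\log N)\}.
$$

*(c) Let $r^{\rm b},r^{\rm v}\in\mathcal C_1$, subject to $\|r^{\rm b}-r^{\rm v}\|_\infty\le\epsilon$. Suppose $G(du)\gtrsim du$ on $(0,1)$ and $\mathcal U=[0,\infty)$. Then, uniformly in $\epsilon\in[0,1]$,*

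$$
\Psi(N)\asymp\sqrt N+\min(N\epsilon,N^{2/3}).
$$

By Theorem 1, these are minimax regret rates up to a factor $(\log N)^{3/2}$.

Part (a) applies when appointments are set for times $\tau<1$ and $1$, and patients return earlier with an intensity of order $x^\kappa$. Check-ups improve the exponent exactly when $\kappa>\max(1,p)$. In that range the exponent is $2\kappa/(3\kappa+1)$, and it does not depend on the smoothness of the curve.

The three baseline intensities simulated by Chen et al. (2026) have $\kappa=0,1,2$. In the present model, the first two give exponent $1/2$. The third gives the following exponents.

| Reward curve | Without check-ups | With check-ups |
|---|---|---|
| Monotone | $2/3$ | $4/7$ |
| Lipschitz | $3/5$ | $4/7$ |
| Hölder, $p=3$ | $5/9$ | $5/9$ |

Part (c) measures how much informativeness can be tolerated. A sensitivity bound of order $N^{-1/2}$ leaves the rate unchanged. At order $N^{-1/3}$, the advantage of the free readings is lost.

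## 5. Discussion

Under an integrated reward, irregular visits supply exploration that a fixed schedule would have to purchase. Formula (3.3) quantifies this for any visit law and any class satisfying (A3). Its value can be achieved using the observed gaps, without fitting an intensity model.

The results have several limits. States and recall options are finite, whereas Chen et al. (2026) allow continuous states. Check-ups are assumed not to affect the patient. The minimax regret includes the least favorable treatment costs, which put two policies near equipoise, so a particular cost schedule may be easier. We have not optimized the logarithmic factor or the dependence on the numbers of states and actions, and we make no claim about computational efficiency. Continuous states and removal of the entry condition $p_0>0$ are not covered.

## Supplementary material: proofs

In Sections S1–S5, $C$ denotes a constant with the dependence stated in Theorem 1. It may change from line to line.

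### S1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Condition on the history at a decision $(s,a)$. Since $\zeta$ is memoryless, (A2) shows that the expected reward before the earlier of exit and the next visit is $\nu_{s,a}(r)$. The probability of a further decision in state $s'$ is $K(s'|s,a)$. In particular, a patient has at most $H$ decisions on average.

The conditional mean of this gap's payoff plus $V(S_{k+1})I(T_{k+1}<\zeta)-V(S_k)$ is $-\Delta(s,a)-c_0I_k$. Sum over decisions. The mean payoff is then $EV(S_0)$ minus the expected sum of deficits and fees. That sum vanishes for a policy that uses zero-deficit actions and makes no bookings. Hence $V=V^*$, and (3.1) follows.

If $x$ is replaced by $x+Kh-h$, the Bellman equation is solved by $V-h$, and the deficits are unchanged. ∎

*Proof of Proposition 1.* If $f$ is feasible in (3.3) for $N$, then $f/\sqrt k$ is feasible for $kN$ when $k\ge1$. Its objective is at least $\sqrt k$ times as large. This proves monotonicity.

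For (c), use $N^{-1/3}f$ in (3.3).

For the limit in (a), the constraint gives the upper bound directly. If $\|f\|_e>0$, then $f/(\sqrt N\|f\|_e)$ is feasible for large $N$, and

$$
\Psi(N)\ge\min\big\{\sqrt N|D_e(f)|/\|f\|_e,\ N\|f\|_e^2/\|f\|_*^2\big\}.
$$

Together with (c), this gives the lower bound.

For (b), the Cauchy–Schwarz inequality gives $|\nu_{s,a}(f)|\le\int_0^\infty e^{-u}\|f\|_{s,a,u}\,du\le\|f\|_*$. By (3.2), $\Psi(N)\le\sup_{y>0}\min(2HNy,y^{-2})=(2HN)^{2/3}$. ∎

### S2. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\varrho$ be the Minkowski functional of $\mathcal F$ on its linear span, and write $Tf=(f(t_1),\dots,f(t_k))$. By homogeneity,

$$
D(f)\le\omega\max\{\varrho(f),\|Tf\|_2\}.
$$

The Hahn–Banach theorem extends the map $(f,Tf)\mapsto D(f)$ to a linear functional $(f,y)\mapsto D_0(f)+w^\top y$ that is bounded by $\omega\max\{\varrho(f),\|y\|_2\}$. Setting $f=0$ gives $\|w\|_2\le\omega$. Setting $y=0$ gives $|D_0|\le\omega$ on $\mathcal F$. Finally, $D_0(f)=D(f)-w^\top Tf$. ∎

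*Proof of Lemma 3.* The inequality "$\ge$" follows from $q_\xi\le\sup_jq_j$. For the converse, let $y$ exceed the right-hand side. The set

$$
\mathcal K=\{f\in\mathcal F:q_0(f)\le1,\ D(f)\ge y\}
$$

is compact and convex. If it is empty, every $\xi$ has $\omega(D;q_0\vee q_\xi)\le y$.

Otherwise the open sets $\{q_j>1\}$ cover $\mathcal K$. A finite subfamily $\mathcal J_0$ also covers it, so $\min_{\mathcal K}\max_{j\in\mathcal J_0}q_j>1$. The function $q_\xi(f)$ is continuous, convex in $f$, and linear in $\xi$. The minimax theorem (Sion, 1958) therefore gives a probability $\xi$ on $\mathcal J_0$ with $q_\xi>1$ throughout $\mathcal K$. For this $\xi$ we again have $\omega(D;q_0\vee q_\xi)\le y$. ∎

Lemma 3 applies in Step 3. The quadratic forms there involve finitely many evaluations of $f$, so they are continuous. The functional $\widehat D_e$ is a sum over $z$ of integrals of $f^{\rm b}(z,\cdot)$ against functions bounded by $2He^{-u}$. Partition $[0,\infty)$ into $J$ intervals of equal $e^{-u}du$ mass, and replace $f^{\rm b}(z,\cdot)$ on each interval by its value at one point. The error is at most $2H|\mathcal Z|v/J$, uniformly on $\mathcal F$. Thus $\widehat D_e$ is a uniform limit of continuous functionals.

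### S3. Proof of the lower bound in Theorem 1

**Lemma S1.** *Fix a comparison $e=(\pi,s,a)$ and $r,r'\in\mathcal R$. Suppose $f=(r'-r)/2$ satisfies $\|f\|_\infty\le1/(4H)$. There are costs and reading laws under which every learner satisfies*

$$
\mathrm{Reg}_N(r)+\mathrm{Reg}_N(r')\ge\frac{p_0N|D_e(f)|}{2H}\exp\Big\{-6HN\|f\|_e^2-6(2+c_0^{-1})\,\mathrm{Reg}_N(r)\|f\|_*^2\Big\}.
$$

*Proof.* Assume $d=|D_e(f)|>0$. By (3.2), $d\le1/2$. Let the reward equal its mean curve. Given $(Z,X,S')$, let the readings be independent $\{-1,1\}$ variables with the required means. With $\bar r=(r+r')/2$, set

$$
c(s',a')=\nu_{s',a'}(\bar r)+I\{(s',a')\notin\mathcal E\}.
$$

The two net reward arrays are then $\pm\nu(f)-I_{\mathcal E^c}$.

*Deficits.* In both models $|V^*|\le H\|f\|_\infty\le1/4$. The upper bound holds because no entry exceeds $\|f\|_\infty$, and the lower bound follows by using $\pi$. Outside $\mathcal E$ we have $x+KV^*\le-1+H\|f\|_\infty\le-3/4$. Hence every pair outside $\mathcal E$ has deficit at least $1/2$.

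Now apply $\mathsf A^\pi$. The transformed array is zero on the pairs of $\pi$ and negative outside $\mathcal E$. At $(s,a)$ it is $-d$ in one model and $d$ in the other.

In the first model the transformed optimal value is zero, so $\Delta(s,a)=d$.

In the second, let $W$ be the transformed optimal value. Then $W(s)\ge d$. Also $0\le W(s')\le W(s)$ for all $s'$, because nothing positive is earned before reaching $s$. Therefore

$$
\Delta(s,\pi(s))=W(s)-KW(s,\pi(s))\ge W(s)/H\ge d/H .
$$

So in the second model every action other than $a$ has deficit at least $d/H$ in state $s$.

*Information.* For $\{-1,1\}$ variables with means $\mu,\mu'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(\mu-\mu')^2/(1-\mu'^2)$. A reading at $t$ thus contributes at most $6f(t)^2$. Only the readings have different conditional laws in the two models.

The expected number of decisions in $\mathcal E$ is at most $HN$. Under $r$, (3.1) bounds the expected number of other decisions by $2\,\mathrm{Reg}_N(r)$, and the expected number of bookings by $\mathrm{Reg}_N(r)/c_0$. By the chain rule, the divergence of the data under $r$ from the data under $r'$ is at most

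$$
\Lambda=6HN\|f\|_e^2+6(2+c_0^{-1})\,\mathrm{Reg}_N(r)\|f\|_*^2 .
$$

*Testing.* Condition on patient $i$ entering in state $s$, an event independent of the earlier data. The Bretagnolle–Huber inequality states that $Q(F)+Q'(F^c)\ge\frac12\exp\{-\mathrm{KL}(Q,Q')\}$ for any event $F$ (Tsybakov, 2009). Hence the probability of choosing $a$ in the first model and the probability of not choosing it in the second sum to at least $e^{-\Lambda}/2$. Multiply by $p_0d/H$, sum over $i$, and use (3.1). ∎

Let $f$ be feasible in (3.3), with objective value $\psi$. Write $f=(r'-r)/2$, and shrink $r$ and $r'$ toward their midpoint by the factor $1/(2H)$. Lemma S1 applies to the resulting pair.

If the regret at its first member is at least $\psi$, there is nothing more to prove. Otherwise the exponent in the lemma is bounded, since $N\|f\|_e^2\le1$ and $\psi\|f\|_*^2\le1$. The two regrets then sum to at least $N|D_e(f)|/C\ge\psi/C$. Taking the supremum over $e$ and $f$ proves the lower bound. ∎

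### S4. Proof of the upper bound in Theorem 1

The following lemma removes the need to know the visit law. A point $\dagger$ represents a check-up that is not held.

**Lemma S2.** *Let $t_1,\dots,t_k$, $k\le N$, be independent and identically distributed in $(\mathcal Z\times[0,\infty))\cup\{\dagger\}$. With probability at least $1-N^{-3}$,*

$$
\sum_ig(t_i)\le2kEg(t_1)+CL,\qquad kEg(t_1)\le2\sum_ig(t_i)+CL,
$$

*simultaneously for all $g$ such that $0\le g\le1$, $g(\dagger)=0$, and each $g(z,\cdot)$ has variation at most $v+1$.*

*Proof.* The claim is trivial if $k<100L$. Otherwise, order the sample space lexicographically with $\dagger$ last. We may write $t_i=F^{-1}(U_i)$, with $U_i$ uniform and $F^{-1}$ nondecreasing. The function $g\circ F^{-1}$ has variation at most $|\mathcal Z|(v+2)$.

Divide $(0,1)$ into $\lfloor k/(50L)\rfloor$ equal intervals. Each has the same expected count $\mu\in[50L,100L]$. By Chernoff's bounds, all counts lie in $[\mu/2,2\mu]$ with probability at least $1-2Ne^{-\mu/8}\ge1-N^{-3}$.

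Let $\underline g$ and $\overline g$ be the sums, over these intervals, of the infima and suprema of $g\circ F^{-1}$. Then $\overline g-\underline g\le|\mathcal Z|(v+2)$. On the stated event,

$$
\mu\underline g\le kEg(t_1)\le\mu\overline g,\qquad \tfrac12\mu\underline g\le\sum_ig(t_i)\le2\mu\overline g .
$$

Both inequalities follow. ∎

We also use a scaling rule. If $\lambda\ge1$, and $q'(f)\le1$ implies $q(f)\le\lambda$ on $\mathcal F$, then replacing $f$ by $f/\sqrt\lambda$ gives

$$
\omega(D;q')\le\sqrt\lambda\,\omega(D;q).\tag{S.1}
$$

Put $\bar\Psi(n)=\Psi(n)+\sqrt n$. Fix a phase $n\le N$ and condition on the earlier phases. For the union bounds, imagine that every possible round of Step 3 is carried out. There are at most $CL$ rounds, so the concentration statements below hold together with probability at least $1-CLN^{-3}$. We call the phase *good* when they do.

*Accuracy of Step 1.* Apply Hoeffding's inequality to $\widehat K$, and the Dvoretzky–Kiefer–Wolfowitz inequality to each function $u\mapsto P_{s,a}(Z=z,X>u)$. On active pairs, the row errors of $\widehat K$ and the errors of $\widehat\nu(f)$ are at most $C\sqrt{L/n}$, uniformly over $\|f\|_\infty\le1$. Rescaling a row at most doubles its error. Both $(I-K_\pi)^{-1}$ and $(I-\widehat K_\pi)^{-1}$ have norm at most $H$. Consequently,

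$$
\sup_{\|f\|_\infty\le1}|\widehat D_e(f)-D_e(f)|+|(\widehat{\mathsf A}^\pi-\mathsf A^\pi)c(s,a)|\le C\sqrt{L/n}.\tag{S.2}
$$

*The realized modulus.* Fix $e$ and a round $m$. Apply Lemma S2 pair by pair to the visit points in Steps 2 and 3(a). Conditionally on $\xi$, apply it also to the check-up points in Step 3(c). For every $f\in\mathcal F$, the lemma covers the functions $(f^{\rm v})^2$ and $(f^{\rm b})^2$. It also covers $(z,x)\mapsto f^{\rm b}(z,u)^2I(x>u)$ for every $u$.

Write $\bar q=q_0\vee\sup q_{s',a',u}$ and $q^*(f)=n\|f\|_e^2\vee m\|f\|_*^2$. All pairs of $e$ are active, so they are sampled in Step 2. Uniformly on $\mathcal F$, we obtain

$$
q^*(f)\le2\bar q(f)+CL
$$

and

$$
q_\xi(f)\le2m\sum_{s',a',u}\xi(s',a',u)\|f\|_{s',a',u}^2+CL\le4q_1(f)+CL .
$$

Now use (S.1), Lemma 3, (S.2), and (S.1) again, in that order:

$$
\begin{aligned}
\widehat\omega_e&\le C\sqrt L\,\omega(\widehat D_e;q_0\vee q_\xi)\\
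&\le C\sqrt L\,\{\omega(\widehat D_e;\bar q)+n^{-1/2}\}\\
&\le C\sqrt L\,\{\omega(D_e;\bar q)+\sqrt{L/n}\}\\
&\le C_2L\,\{\omega(D_e;q^*)+n^{-1/2}\},
\end{aligned}\tag{S.3}
$$

where $C_2\ge1$. If $\mathcal U=\emptyset$, then $\bar q=q_0$ and the same bound holds directly from the second line.

*Length of Step 3.* Suppose $m>\Psi(n)$. Any $f\in\mathcal F$ with $q^*(f)\le1$ is feasible in (3.3) for $n$, and it has $\|f\|_*^{-2}\ge m>\Psi(n)$. It must therefore satisfy $n|D_e(f)|\le\Psi(n)$. By (S.3), $n\widehat\omega_e\le C_2L\bar\Psi(n)$.

The loop thus stops at or before the first $m>C_2L\bar\Psi(n)$, and the final $m$ is at most $2C_2L\bar\Psi(n)$. At termination either $n\widehat\omega_e\le m$, or $m=n$. In the latter case $n\widehat\omega_e\le Hm$, by the sample version of (3.2). In both cases,

$$
m+n\widehat\omega_e\le CL\bar\Psi(n).\tag{S.4}
$$

This argument uses no readings from the current phase. In particular, (S.4) holds even when the true curves lie outside the class used by the learner.

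*Accuracy of Step 4.* Fix a round. The design $\xi$ depends on Step 1 and on labels and gap lengths, but not on the current readings. Condition on Step 1, on the visit points, and on the labels and times of the check-ups held. We do not condition on the eventual gap lengths of patients in Step 3(c).

The readings used in (3.4) come from different patients. Under this conditioning they are independent, and by (A2) their means are $r(t_i)$. Since $r-r_\circ\in2\mathcal F$, Lemma 2 bounds the bias for $\widehat D_e(r)$ by $2\widehat\omega_e$. Hoeffding's inequality bounds the random error by $\sqrt{6L}\,\widehat\omega_e$, except with probability $2N^{-3}$. With (S.2), this gives, on active pairs,

$$
\big|\widehat x-\mathsf A^\pi\{\nu(r)-c\}\big|\le C\sqrt L\,\big(\max_e\widehat\omega_e+n^{-1/2}\big).\tag{S.5}
$$

Suppose all optimal actions are active at the start of the phase. Restriction to active actions then leaves $V^*$, and hence the deficits, unchanged. By Lemma 1, applying $\mathsf A^\pi$ also leaves the deficits unchanged.

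Let $x'=\mathsf A^\pi\{\nu(r)-c\}$, and let $V'$ be its optimal value. Let $\widehat V$ be the optimal value for $(\widehat x,\widehat K)$. Contraction of the Bellman operators gives

$$
\|\widehat V-V'\|_\infty\le H\big\{\|\widehat x-x'\|_\infty+\|\widehat K-K\|_\infty\|V'\|_\infty\big\}.
$$

Since $\|V'\|_\infty\le5H$, it follows from (S.5) that $|\widehat\Delta-\Delta|\le\varepsilon_n$ on active pairs, once $C_1$ is large enough. The constants used for this choice involve only $|\mathbb S|$, $|\mathcal Z|$ and $H$.

Thus all optimal actions survive. By (S.4), every surviving pair satisfies

$$
\Delta(s,a)\le2\varepsilon_n\le CL^{3/2}\bar\Psi(n)/n.\tag{S.6}
$$

By induction, (S.6) holds whenever phase $n$ and all earlier phases are good.

*Summation.* The phases $n\le N$ use at least $N$ patients in total. The terms of (3.1) are nonnegative, so it suffices to bound their expected sum over these completed phases.

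A batch of size $k$ takes at most $|\mathbb S||\mathbb A|k/p_0$ arrivals on average. Given the past, phase $n$ therefore contains at most $Cn$ decisions on average. If $n\ge2$ and the earlier phases are good, (S.6) bounds the expected contribution of active actions by $CL^{3/2}\bar\Psi(n/2)$. The first phase contributes at most $C$.

Inactive actions and bookings occur only at entry, in the batches of Step 3. Each such decision contributes at most $5H+c_0$. In a good phase there are at most $CL\bar\Psi(n)$ of them, by (S.4) and the doubling of $m$.

The events on which a phase is not good contribute at most $CN\cdot L^2N^{-3}\le C$ in total. Finally, Proposition 1(a) gives $\bar\Psi(n)\le\sqrt{n/N}\,\bar\Psi(N)$. Summing over dyadic $n\le N$ yields $\mathrm{Reg}_N\le CL^{3/2}\bar\Psi(N)$. ∎

### S5. Proof of Theorem 2

(a) The functional $D_e$ depends only on the between-visit curve. By nondegeneracy, there are $e$ and $g,g'\in\mathcal C$ on which it takes different values. Put

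$$
h=\frac1{2H\sqrt B},\qquad r=(g,g),\qquad r'=(g+h(g'-g),\,g).
$$

Then $r\in\mathcal R_0$, and both $r$ and $r'$ lie in $\mathcal R_1$. The half-difference $f$ satisfies $\|f\|_e=0$ and $\|f\|_*\le\|f\|_\infty\le h/2\le1/(4H)$. Also $|D_e(f)|$ is a fixed positive multiple of $h$.

Since $\mathrm{Reg}_N(r)\le B$, the exponent in Lemma S1 is bounded. The two regrets therefore sum to at least a constant multiple of $N/\sqrt B$.

(b) Run the learner with $\mathcal R_1$ in phases $n\le B^{3/2}$, and with $\mathcal R_0$ afterward. By Proposition 1(b) and Section S4, the early phases contribute at most $CL^{3/2}B$. With probability at least $1-CL^2N^{-3}$, all actions that survive them have deficits at most $CL^{3/2}B^{-1/2}$.

If $r\in\mathcal R_0$, then (S.6) continues to apply, now with $\Psi_0$. The total regret is at most $CL^{3/2}\{B+\Psi_0(N)+\sqrt N\}\le CL^{3/2}B$.

If $r\in\mathcal R_1$, the active sets can only shrink. Active actions in later phases thus contribute at most $CL^{3/2}N/\sqrt B$. Inequality (S.4) remains valid, so inactive actions and bookings contribute at most $CL\{\Psi_0(N)+\sqrt N\}\le CLB$. The result follows because $B\le N/\sqrt B$. ∎

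### S6. Proof of Theorem 3

With one state, $K$ equals $1-\ell_a$ under action $a$. Each $D_e(f)$ is therefore a fixed nonzero multiple of

$$
D(f)=\int_0^1d(u)f^{\rm b}(u)\,du,\qquad d(u)=e^{-u}\Big\{\frac{G_2(u,1]}{\ell_2}-\frac{G_1(u,1]}{\ell_1}\Big\}.
$$

The function $d$ is bounded, and $d(0+)=\ell_2^{-1}-\ell_1^{-1}\ne0$. Also $\|f\|_e^2\asymp\int(f^{\rm v})^2dG$.

**(a)** Identify $f$ with its two equal components. If $f$ is feasible in (3.3), the Cauchy–Schwarz inequality gives

$$
N|D(f)|\lesssim N\delta\sup_{[0,\delta]}|f|+\Big(N\int_\delta^1u^{-\kappa}du\Big)^{1/2},\qquad0<\delta<1.\tag{S.7}
$$

For $\kappa\le1$, take $\delta=1/N$ to obtain the upper bound. The lower bound follows from Proposition 1(a), because a small nonnegative bump at zero has $D(f)\ne0$.

Now let $\kappa>1$, and write $\theta(t)=(t+\kappa)/(2t+\kappa+1)$. This function is decreasing in $t$.

For $p\ge1$, the curve $f$ differs from its Taylor polynomial by $O(\delta^p)$ on $[0,\delta]$. Rescale this interval to $[0,1]$ and use the equivalence of norms on polynomials of fixed degree. This gives

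$$
\sup_{[0,\delta]}|f|\lesssim\delta^p+\Big(\delta^{-\kappa-1}\int_0^\delta f^2u^\kappa du\Big)^{1/2}\lesssim\delta^p+(N\delta^{\kappa+1})^{-1/2}.
$$

For $p=0$ the same bound is trivial. Substituting in (S.7), with $\delta=N^{-1/(2p+\kappa+1)}$, yields $\Psi(N)\lesssim N^{\theta(p)}$ for every $\mathcal U$.

If $\mathcal U=[0,\infty)$, then $\sup_{[0,\delta]}|f|\lesssim\|f\|_*$ for small $\delta$. Hence (S.7) also gives

$$
\Psi(N)\lesssim(N\delta)^{2/3}+\sqrt N\,\delta^{(1-\kappa)/2}.
$$

At $\delta=N^{-1/(3\kappa+1)}$ this is of order $N^{\theta(\kappa)}$. Both upper bounds are now proved.

For the lower bounds, take a smooth nonincreasing $\phi\ge0$ with $\phi(0)=1$ that vanishes on $[1,\infty)$. With $t$ as in the theorem, put

$$
\delta=N^{-1/(2t+\kappa+1)},\qquad f(u)=\eta\,\delta^t\phi(u/\delta).
$$

For a small fixed $\eta>0$, we have $f\in\mathcal F$, because $t\ge p$. We also have $N\|f\|_e^2\le1$, because $G(0,\delta]\lesssim\delta^{\kappa+1}$. Since $d(0+)\ne0$,

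$$
N|D(f)|\asymp N\delta^{t+1}=\delta^{-(t+\kappa)}=N^{\theta(t)}.
$$

If $\mathcal U=\emptyset$, then $\|f\|_*=\|f\|_e$, so $\|f\|_*^{-2}\ge N$. If $\mathcal U=[0,\infty)$, then $t\ge\kappa$ gives $\|f\|_*^{-2}\gtrsim\delta^{-2t}\ge\delta^{-(t+\kappa)}$. In either case $\Psi(N)\gtrsim N^{\theta(t)}$.

**(b)** The class $\mathcal M_\rho$ is symmetric. It contains a nonzero multiple of $e^{-\rho u}Q(u)$ for every nonzero polynomial $Q$.

Suppose $G$ has support $\{x_1,\dots,x_J\}$. The function $d(u)e^{-\rho u}\prod_j(u-x_j)$ is not zero almost everywhere. By the Weierstrass theorem, it is not orthogonal to all polynomials. Hence some $f\in\mathcal F$ vanishes on the support and has $D(f)\ne0$. Proposition 1(b) and (c) give $\Psi(N)\asymp N^{2/3}$.

The same argument with the product omitted proves nondegeneracy for every $G$. Thus $\Psi(N)\gtrsim\sqrt N$ always holds.

Now suppose $G(du)\gtrsim du$ on an interval $I$, and let $f$ be feasible in (3.3). Let $Q$ be the Taylor polynomial of $e^{\rho u}f(u)$ of degree $k$. The remainder on $[0,1]$ is at most $e^\rho\rho^{k+1}/(k+1)!$, which is at most $N^{-1/2}$ for some $k=O(\log N/\log\log N)$. It follows that $\|Q\|_{L^2(I)}\lesssim N^{-1/2}$.

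Expanding $Q$ in the Legendre polynomials of $I$ gives $\sup_{[0,1]}|Q|\le C_I^{k+1}\|Q\|_{L^2(I)}$, for a constant $C_I\ge1$. Therefore $N|D(f)|\lesssim\sqrt N\,C_I^{k+1}$, as claimed.

**(c)** Every $f\in\mathcal F$ satisfies $\|f^{\rm b}-f^{\rm v}\|_\infty\le\epsilon$. For feasible $f$,

$$
|D(f)|\lesssim\int_0^1|f^{\rm v}|\,du+\epsilon\lesssim N^{-1/2}+\epsilon .
$$

With Proposition 1(b), this proves the upper bound.

For the lower bound, fix $g\in\mathcal C_1$ with $\int_0^1 d(u)g(u)\,du\ne0$. The choice $f=N^{-1/2}(g,g)$ gives $\Psi(N)\gtrsim\sqrt N$. The choice $f=(hg,0)$, with $h=\min(\epsilon,N^{-1/3})$, has $\|f\|_e=0$. For $\epsilon>0$ it gives

$$
\Psi(N)\gtrsim\min(Nh,h^{-2})=\min(N\epsilon,N^{2/3}).\qquad∎
$$
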